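\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\TST}{\mathrm{TST}}
\newcommand{\Pos}{\mathrm{PosSLP}}
\newcommand{\PP}{\mathbf{P}^{\Pos}}
\newcommand{\NPP}{\mathbf{NP}^{\Pos}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Tensor Spectral Threshold Has a Sharp Complexity Transition\\ at Relative Level $(d-1)/(2d-1)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix an order $d\ge4$ and a level $\rho\in(0,1)$. We study the problem of deciding exactly whether a rational symmetric tensor satisfies $\|T\|_\op^2\ge\rho\|T\|_F^2$, that is, whether a rank-one tensor captures a fraction $\rho$ of its squared norm. The complexity changes at $\rho_d=(d-1)/(2d-1)$, which is $3/7$ for quartic forms. Above this level the problem is solvable with polynomially many arithmetic operations, and just above it the problem is equivalent to $\Pos$. Below this level it is hard for $\NPP$, and in particular NP-hard. The transition comes from a sharp geometric inequality: a symmetric tensor whose spectral norm is attained at infinitely many points satisfies $\|T\|_\op^2\le\rho_d\|T\|_F^2$. We also show that, at every fixed positive level, $p$ bits of the spectral norm can be computed in time polynomial in $p$ and the input length.
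\end{abstract}

\section{Introduction}

The spectral norm of a real symmetric tensor $T$ of order $d$ is
\[
\|T\|_\op=\max_{|x|=1}|T(x,\dots,x)|.
\]
It measures how well $T$ can be approximated by a single rank-one term: the least squared Frobenius error is $\|T\|_F^2-\|T\|_\op^2$. Computing it is NP-hard for $d\ge3$ \cite{HL}.

Majumdar \cite{Maj} studies the exact comparison of $\|T\|_\op$ with a rational threshold, and its $\exists\R$-hardness for $d\ge4$. He observes that attainment of the maximum is automatic, and encodes a quadratic system in the value of a form $B|z|^4-\sum_iq_i(z)^2$. In $n$ variables, the square of his threshold $B$ is only an $O(n^{-2})$ fraction of the squared Frobenius norm of this form. A rank-one approximation of such a tensor explains almost none of it.

This suggests a question: \emph{how high can the threshold be, relative to the Frobenius norm, while the exact problem remains hard?} The answer turns out to depend on attainment after all. What matters is whether the maximum can be attained along a curve.

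\medskip\noindent\textbf{Main contribution.}
Put
\[
\rho_d=\frac{d-1}{2d-1},\qquad \rho_d^+=\frac{2d-2}{3d-2}.
\]

\begin{theorem}[Informal]
Let $d\ge4$. Deciding $\|T\|_\op^2\ge\rho\|T\|_F^2$ takes polynomially many arithmetic operations for each fixed $\rho>\rho_d$. It is $\NPP$-hard for each fixed $\rho<\rho_d$. The number $\rho_d$ is the supremum of $\|T\|_\op^2/\|T\|_F^2$ over the symmetric tensors with infinitely many maximizers.
\end{theorem}

Below $\rho_d$, a tensor can have a circle of maximizers. The position on that circle serves as a free real variable, and an arbitrarily small perturbation of the tensor evaluates a straight-line program on it. Above $\rho_d$ there is no such curve. We prove a uniform version of this fact and deduce that maximizers are degenerate only to bounded order, which allows Newton's method to find them.

\medskip\noindent\textbf{Why this matters.}
A natural guess for the critical level is $\rho_d^+$, below which best rank-one approximations stop being unique. That guess is wrong. For quartics, uniqueness fails below $3/5$, while the algorithm works down to $3/7$. The hardness below $3/7$ is also of a different kind from the classical one, because polynomially many digits of the norm remain computable in polynomial time.

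\medskip\noindent\textbf{Relation to prior work.}
The constant $\rho_d^+$ comes from the critical radius computed by Kuriki and Takemura \cite{KT}; we reprove the inequality we need as Lemma~\ref{lem:two}. Polynomial-time algorithms are known when the format of the tensor is restricted \cite{FW,HJL}. For general formats, approximation schemes achieve additive error $\varepsilon\|T\|_F$ at a cost exponential in a power of $1/\varepsilon$ \cite{dlV,Bak}. We know of no earlier classification of the exact problem at a fixed level, and no earlier bound for tensors with infinitely many maximizers.

Several techniques are borrowed. Subtracting squares of quadrics is the device of \cite{Maj}, although no result of that paper is used. Encoding Boolean choices by Chebyshev polynomials goes back to \cite{Pla,PS}. Rapidly decreasing gate weights appear in \cite{FGHS}. Our reduction to one variable is of Lyapunov--Schmidt type, and a similar penalized value function is used in \cite{KPP}. Compactness of tensors modulo the orthogonal group is due to Regts and Schrijver \cite{RS}. Combining binary search with Newton's method follows \cite{Ren87,Ye}.

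\medskip\noindent\textbf{Organization.}
Sections~\ref{sec:prelim} and~\ref{sec:problem} set up the problem. Section~\ref{sec:geom} proves the geometric inequality, Section~\ref{sec:upper} gives the algorithm, and Section~\ref{sec:lower} gives the reductions. The main theorem is assembled in Section~\ref{sec:main}. Section~\ref{sec:variants} treats approximation.

\section{Preliminaries}\label{sec:prelim}

\subsection{Symmetric tensors and norms}

Throughout, $d\ge3$ is fixed. A \emph{tensor} is a symmetric $d$-linear form on $\R^n$ or $\ell^2$ with $\|T\|_F^2=\sum T_{i_1\dots i_d}^2<\infty$. The space $\ell^2$ is needed only in Section~\ref{sec:geom}. We identify $T$ with the polynomial $T(x)=T(x,\dots,x)$, and write $T(x^j,\cdot)$ for its contraction with $j$ copies of $x$. Distinct monomials are orthogonal, and the squared Frobenius norm of a monomial is the reciprocal of its multinomial coefficient. Set
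\[
\beta=\frac{d}{2(d-1)},\qquad\text{so that}\qquad \rho_d=\frac1{1+2\beta},\quad \rho_d^+=\frac1{1+\beta}.
\]

Let $\lambda=\lambda(T)=\sup_{|x|=1}T(x)$. Then $\|T\|_\op=\max\{\lambda(T),\lambda(-T)\}$. We remove the sphere constraint by using
\[
E(x)=E_T(x)=2T(x)-\ip xx^d .
\]
Its maximum is $\max\{\lambda,0\}^2$. If $\lambda>0$, its maximizers are the points $\lambda^{1/d}\hat x$ with $|\hat x|=1$ and $T(\hat x)=\lambda$. Its derivatives are
\begin{align}
\nabla E&=2d\big(T(x^{d-1},\cdot)-|x|^{2d-2}x\big),\label{eq:grad}\\
\nabla^2E&=2d\big((d-1)T(x^{d-2},\cdot,\cdot)-|x|^{2d-2}I-(2d-2)|x|^{2d-4}xx^\top\big).\label{eq:hess}
\end{align}

\begin{lemma}[Compactness]\label{lem:compact}
If $E(x_j)\to\sup E$, then $(x_j)$ has a subsequence converging in norm.
\end{lemma}
\begin{proof}
The sequence is bounded, so we may assume that it converges weakly to some $x$. Since $T$ is a Frobenius limit of tensors in finitely many variables, $T(x_j)\to T(x)$. Hence $|x_j|^{2d}\to2T(x)-\sup E\le|x|^{2d}$. Together with weak convergence, this gives convergence in norm.
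\end{proof}

\subsection{Newton's method}

The next statement is the holomorphic implicit function theorem combined with the Newton--Kantorovich theorem. Its constants are independent of the dimension, because Cauchy's estimates bound the derivatives of $\Psi$ in terms of $B$ alone.

\begin{lemma}\label{lem:newton}
For every $B$ there are $0<r<R<1$ with the following property. Let $H$ be a complex Hilbert space. Let $\Psi(x,t)\in H$ be holomorphic and bounded by $B$ on $\{|x-x^*|<1,\ |t-t^*|<1\}\subset H\times\mathbb C^k$, with $\Psi(x^*,t^*)=0$ and $\|D_x\Psi(x^*,t^*)^{-1}\|\le B$. Then for $|t-t^*|\le r$ the map $\Psi(\cdot,t)$ has exactly one zero $x(t)$ within distance $R$ of $x^*$, and $x(t)$ is holomorphic. The Newton iterates $x_s(t)$ from any point $x_0$ with $|x_0-x^*|\le r$ are defined and holomorphic in $t$, and $|x_s(t)-x(t)|\le2^{-2^s}$.
\end{lemma}

For real data and real $t$, uniqueness implies that $x(t)$ is real.

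\subsection{Straight-line programs}

A \emph{straight-line program} (SLP) computes a polynomial from its variables and the constant $1$ using $+,-,\times$. The problem $\Pos$ asks whether the integer computed by an SLP without variables is positive. We use two published facts.

\begin{itemize}
\item[(F1)] A language is in $\PP$ if and only if it can be decided with polynomially many exact operations $+,-,\times,\div$ and comparisons, using only rational constants \cite{ABKM}.
\item[(F2)] If the minimum of a rational polynomial of fixed degree over a rational closed ball is nonzero, then its absolute value is at least $2^{-2^{\mathrm{poly}(L)}}$, where $L$ is the input length \cite{JPT}.
\end{itemize}

\section{Thresholds at a Fixed Level: Problem Formulation}\label{sec:problem}

\begin{definition}
Fix a rational $\rho\in(0,1)$. An instance of $\TST_d(\rho)$ is a nonzero rational tensor $T$ of order $d$ on $\R^n$, together with a rational $\theta\ge\rho\|T\|_F^2$. The question is whether $\|T\|_\op^2\ge\theta$.
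\end{definition}

Our algorithm handles all such $\theta$, and our hard instances have $\theta=\rho\|T\|_F^2$. A \emph{constant} is a quantity that depends only on $d$ and $\rho$.

\subsection{Normalization}

After scaling we may assume $1\le\theta\le4$. The answer is YES exactly when $\max E_T\ge\theta$ or $\max E_{-T}\ge\theta$. Call $T$ \emph{admissible} if
\[
\lambda(T)\ge1\qquad\text{and}\qquad \rho\|T\|_F^2\le\min\{4,\lambda(T)^2\}.
\]
If $\max E_T\ge\theta$, then $T$ is admissible. Maximizers of $E_T$ for admissible $T$ have norm between $1$ and a constant.

\subsection{Splitting off boundedly many coordinates}

The quadratic form $G_T(w)=\|T(w,\cdot)\|_F^2$ is positive semidefinite and has trace $\|T\|_F^2$.

\begin{lemma}\label{lem:split}
Let $\rho\|T\|_F^2\le4$, and let $\varepsilon>0$ be a rational constant. In polynomial time one can find a rational orthogonal change of coordinates and $k\le8/(\rho\varepsilon^2)$ such that $\|T(w,\cdot)\|_F\le\varepsilon|w|$ for all $w\perp\R^k$.
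\end{lemma}
\begin{proof}
Suppose that $G_T$ has an eigenvalue above $\varepsilon^2$ on the span of the coordinates not yet selected. Approximate a top eigenvector by a rational unit vector $w$ in that span with $G_T(w)\ge\varepsilon^2/2$, using stereographic projection to stay on the sphere. Move $w$ to the next coordinate axis by a rational Householder reflection, and select that coordinate. Each step uses at least $\varepsilon^2/2$ of the trace. The number of steps is therefore bounded as stated, and the bit lengths remain polynomial.
\end{proof}

\section{Attainment at Infinitely Many Points}\label{sec:geom}

\subsection{Two maximizers}

\begin{lemma}\label{lem:two}
Let $x$ and $y\ne\pm x$ be unit vectors with $T(x^{d-1},\cdot)=x$ and $T(y)=1$. Then $\|T\|_F^2\ge1+\beta$.
\end{lemma}
\begin{proof}
Put $c=\ip xy$, and use an orthonormal basis containing $x$. The tensor $T-x^{\otimes d}$ has no monomials of degree $d$ or $d-1$ in the $x$-coordinate. The part of $y^{\otimes d}$ formed by the remaining monomials has squared norm
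\[
Q(c)=1-c^{2d}-dc^{2d-2}(1-c^2).
\]
Since $\ip{T-x^{\otimes d}}{y^{\otimes d}}=1-c^d\neq0$, the Cauchy--Schwarz inequality gives
\[
0<(1-c^d)^2\le(\|T\|_F^2-1)\,Q(c).
\]
As $Q$ is even and $1-c^d\ge1-|c|^d$, it suffices to show that $D(c)=(1-c^d)^2-\beta Q(c)$ is nonnegative on $[0,1]$. We have $D(1)=0$ and
\[
D'(c)=-dc^{d-1}\big[2(1-c^d)-dc^{d-2}(1-c^2)\big].
\]
The bracket equals $2d\int_c^1t\,(t^{d-2}-c^{d-2})\,dt\ge0$. Thus $D'\le0$, and $D\ge0$.
\end{proof}

\subsection{Reduction to one variable}\label{sub:onevar}

Assume $\rho>\rho_d$. Let $T$ be admissible, and let $x^*=\lambda^{1/d}\hat x$ maximize $E$. Define a self-adjoint operator on $\hat x^\perp$ by
\[
A=(d-1)\lambda^{-1}T(\hat x^{d-2},\cdot,\cdot).
\]
By \eqref{eq:grad} and \eqref{eq:hess}, the operator $\lambda^{2/d-2}\nabla^2E(x^*)$ is $-2d^2$ on $\R\hat x$ and $2d(A-I)$ on $\hat x^\perp$. In particular $A\preceq I$. Counting the entries of $T$ with exactly $d$ or $d-2$ indices in the direction $\hat x$ gives
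\[
\lambda^2/\rho\ge\|T\|_F^2\ge\lambda^2\big(1+\beta\|A\|_F^2\big).
\]
Since $1/\rho<1+2\beta$, there is a constant $\mu\in[1/2,1)$ with $\|A\|_F^2\le2\mu^2$. So at most one eigenvalue of $A$, counted with multiplicity, exceeds $\mu$. Let $v^*$ be a corresponding unit eigenvector if there is one, and let $v^*=0$ otherwise. Then
\[
\nabla^2E(x^*)-v^*v^{*\top}\preceq-\gamma I,\qquad \gamma=\min\{1,2d(1-\mu)\}.
\]

Take any $v$ with $|v|\le1$ and $|v-v^*|\le\gamma/4$. Put
\[
\Phi(x,t)=E(x)-\tfrac12(\ip vx-t)^2,\qquad t^*=\ip v{x^*}.
\]
At $(x^*,t^*)$ we have $\nabla_x\Phi=0$ and $\nabla_x^2\Phi\preceq-\frac\gamma2I$. Apply Lemma~\ref{lem:newton} to the complexification of $\nabla_x\Phi$. We obtain constants $r,C$ and a curve $x(t)$ such that
\[
g(t)=\Phi(x(t),t)
\]
is holomorphic and bounded by $C$ on $|t-t^*|\le r$. For real $t$,
\begin{equation}\label{eq:g}
g(t)=E(x(t))-\tfrac12(\ip v{x(t)}-t)^2\le E(x(t))\le\lambda^2=g(t^*).
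\end{equation}

\subsection{The sharp inequality}

\begin{theorem}\label{thm:geom}
Let $d\ge3$, and let $T$ be a tensor on $\R^n$ or $\ell^2$. If $\lambda(T)>0$ and $\lambda(T)^2>\rho_d\|T\|_F^2$, then $E_T$ has finitely many maximizers. Consequently, if $|T|$ attains its maximum over the unit sphere at infinitely many points, then $\|T\|_\op^2\le\rho_d\|T\|_F^2$.
\end{theorem}
\begin{proof}
Scale so that $\lambda=1$. Then $\|T\|_F^2<1+2\beta$, and $T$ is admissible for some $\rho>\rho_d$. The set $M$ of maximizers of $E$ lies on the unit sphere and is compact by Lemma~\ref{lem:compact}.

Let $x^*\in M$, and apply Section~\ref{sub:onevar} with $v=v^*$. A point $x\in M$ near $x^*$ satisfies $\nabla_x\Phi(x,t)=0$ for $t=\ip vx$. Hence $x=x(t)$ and $g(t)=1$. Conversely, if $t$ is real and $g(t)=1$, then \eqref{eq:g} gives $x(t)\in M$ and $\ip v{x(t)}=t$. Since $g$ is analytic, either $x^*$ is isolated in $M$, or $g\equiv1$ and $M$ is an embedded analytic arc near $x^*$. The non-isolated points of $M$ therefore form a compact one-dimensional manifold without boundary.

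Suppose that $M$ is infinite. Then it contains a smoothly embedded circle $\Gamma$. Take $x\in\Gamma$, and let $e\perp x$ be a unit tangent vector to $\Gamma$ at $x$. Differentiating the identity $T(x^{d-1},\cdot)=x$ along $\Gamma$ gives $T(x^{d-2},e,e)=1/(d-1)$. In an orthonormal basis containing $x$ and $e$, the monomial $x^{d-2}e^2$ thus contributes $\binom d2/(d-1)^2=\beta$ to $\|T\|_F^2$.

The function $\ip e\cdot$ changes sign along $\Gamma$ at $x$. Since $\Gamma$ is a circle, this function vanishes at a second point $y\in\Gamma$.

If $y\ne-x$, apply Lemma~\ref{lem:two} to the restriction of $T$ to $e^\perp$. That restriction has squared norm at least $1+\beta$, and it does not contain the monomial $x^{d-2}e^2$. Hence $\|T\|_F^2\ge1+2\beta$.

If $y=-x$, then $\Gamma$ meets $x^\perp$, so the restriction of $T$ to $x^\perp$ has squared norm at least $1$. Since $d\ge3$, it contains neither $x^d$ nor $x^{d-2}e^2$. Hence $\|T\|_F^2\ge2+\beta\ge1+2\beta$.

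Both cases contradict $\|T\|_F^2<1+2\beta$.
\end{proof}

\subsection{Sharpness}\label{sub:sharp}

For small $\tau>0$, put
\[
z_0=(1+\tau^2)^{-1/2},\qquad b=dz_0^2,\qquad a=b-(d-2),\qquad \Lambda=2z_0^d.
\]
Define a form in three scalar variables by
\[
T_0(z,x,y)=z^{d-2}\big(az^2+b(x^2+y^2)\big).
\]
On the unit sphere it equals
\[
\varphi(z)=bz^{d-2}-(d-2)z^d,\qquad\text{with}\qquad\varphi'(z)=d(d-2)z^{d-3}(z_0^2-z^2).
\]
On $[0,1]$ the function $\varphi$ is nonnegative, increases strictly up to $\varphi(z_0)=\Lambda$, and then decreases strictly. Thus $\|T_0\|_\op=\Lambda$, and this value is attained on the circle $z=z_0$. As $\tau\to0$ we have $a\to2$, $b\to d$ and $\Lambda\to2$, so
\begin{equation}\label{eq:ratio}
\frac{\Lambda^2}{\|T_0\|_F^2}=\frac{\Lambda^2}{a^2+2b^2/\binom d2}\longrightarrow\rho_d .
\end{equation}
The constant in Theorem~\ref{thm:geom} is therefore optimal. If the variable $x$ is deleted, the same ratio tends to $\rho_d^+$.

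\subsection{Uniformity in the dimension}

\begin{proposition}\label{prop:uniform}
Let $\rho>\rho_d$ and $\ell>0$. There is $\eta=\eta(d,\rho,\ell)>0$ such that, for every $n$ and every admissible $T$ on $\R^n$, each connected subset of $\{E_T\ge\lambda(T)^2-\eta\}$ has diameter less than $\ell$.
\end{proposition}
\begin{proof}
Otherwise there are admissible tensors $T_j$ and connected sets $Z_j\subset\{E_{T_j}\ge\lambda(T_j)^2-1/j\}$ of diameter at least $\ell$. The sets $Z_j$ are uniformly bounded. Express $T_j$ in an eigenbasis of $G_{T_j}$, with the eigenvalues in decreasing order, and extend it by zero to $\ell^2$. Let $P_k$ be the projection onto the first $k$ coordinates. Every eigenvalue after the $k$th is at most $4/(\rho k)$, so telescoping gives
\[
|T_j(x)-T_j(P_kx)|\le d\sqrt{4/(\rho k)}\,|x|^d.
\]
Pass to a subsequence along which every entry converges. The limit $T$ satisfies $\|T\|_F\le\liminf\|T_j\|_F$, and the displayed bound shows that $T_j\to T$ uniformly on bounded sets. Hence $\lambda(T_j)\to\lambda(T)$, and $T$ is admissible.

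Fix $N$. By connectedness, $Z_j$ contains $N$ points at mutual distances at least $\ell/(2N)$. As $j\to\infty$, these form $N$ maximizing sequences for $E_T$. By Lemma~\ref{lem:compact}, $E_T$ has at least $N$ maximizers. Since $N$ is arbitrary, this contradicts Theorem~\ref{thm:geom}.
\end{proof}

\begin{corollary}[Bounded order of degeneracy]\label{cor:order}
There are constants $m_0$ and $c>0$ such that every function $g$ obtained in Section~\ref{sub:onevar} from an admissible tensor on $\R^n$ satisfies $|g^{(m)}(t^*)|\ge c$ for some $2\le m\le m_0$.
\end{corollary}
\begin{proof}
Take $\eta\le r^2/32$ as in Proposition~\ref{prop:uniform}, with $\ell=r/2$. Suppose that $g\ge\lambda^2-\eta$ on $[t^*-r/2,t^*+r/2]$. By \eqref{eq:g}, on this interval $E(x(t))\ge\lambda^2-\eta$ and $|\ip v{x(t)}-t|\le r/4$. The curve $x(t)$ then has diameter at least $r/2$, which is impossible.

The Taylor coefficients $g_j$ of $g$ at $t^*$ therefore satisfy $\sum_{j\ge1}|g_j|(r/2)^j>\eta$. Also $g_1=0$ and $|g_j|\le Cr^{-j}$. Choose $m_0$ with $C2^{-m_0}\le\eta/2$. Then $|g_m|(r/2)^m\ge\eta/(2m_0)$ for some $2\le m\le m_0$.
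\end{proof}

\section{From Thresholds Above the Critical Level to PosSLP}\label{sec:upper}

\subsection{Zeros of bounded multiplicity}

By (F2), we need an accuracy of the form $2^{-2^s}$, at a cost polynomial in $s$.

\begin{lemma}\label{lem:roots}
Fix $m\ge0$ and $K_0$. Let $I$ be a closed interval of length at most $1$. Let $h$ be smooth on $I$, with $h^{(m)}$ nowhere zero and $|h^{(m+1)}|\le K_0|h^{(m)}|$. Given $s$, one can compute a list of $O_m(1)$ points of $I$ such that every zero of $h,h',\dots,h^{(m)}$ is within $\eta=2^{-2^s}$ of a listed point. This takes $\mathrm{poly}(s)$ arithmetic operations, comparisons and evaluations of $h,\dots,h^{(m)}$.
\end{lemma}
\begin{proof}
For $m=0$ the empty list works. For $m\ge1$, take the list for $h'$ and delete the open $\eta$-neighbourhoods of its points from $I$. Add the endpoints of the remaining intervals to the list. Let $J$ be one of these intervals, and put $D(t)=\operatorname{dist}(t,\partial J)\le1$. None of $h',\dots,h^{(m)}$ vanishes in the interior of $J$.

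We claim that in the interior, for some $K\ge1$ depending only on $m$ and $K_0$,
\begin{equation}\label{eq:logder}
|h^{(j+1)}(t)|\le K|h^{(j)}(t)|/D(t)\qquad(1\le j\le m).
\end{equation}
For $j=m$ this is the hypothesis. Suppose it holds for $j+1$. Within distance $D(t)/2$ of $t$, the derivative of $\log|h^{(j+1)}|$ is at most $2K/D(t)$ in absolute value. So $|h^{(j+1)}|\ge e^{-K}|h^{(j+1)}(t)|$ there. Move a distance $D(t)/2$ from $t$ in the direction in which $|h^{(j)}|$ decreases. Since $h^{(j)}$ does not vanish, $|h^{(j)}(t)|\ge e^{-K}|h^{(j+1)}(t)|D(t)/2$. This proves \eqref{eq:logder} for $j$, with $2e^K$ in place of $K$.

The function $h$ is strictly monotone on $J$. Its signs at the endpoints show whether it has a zero $\xi$ in $J$, and one sign test compares $\xi$ with any given point. If $D(\xi)\le\eta$, an endpoint suffices. Otherwise, binary search over the exponents $0,\dots,2^s$ determines $D(\xi)$ within a factor $2$. Each power of two needed is computed by repeated squaring.

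By \eqref{eq:logder}, on $|t-\xi|\le D(\xi)/2$ we have $\sup|h''|/\inf|h'|\le K'/D(\xi)$, where $K'=2Ke^{2K}$. A bounded number of bisections gives a point within $D(\xi)/K'$ of $\xi$. From this point, $s$ Newton steps reduce the error to at most $\eta$. Add the result to the list.
\end{proof}

\subsection{The algorithm}

\begin{theorem}\label{thm:upper}
If $d\ge3$ and $\rho>\rho_d$, then $\TST_d(\rho)\in\PP$.
\end{theorem}
\begin{proof}
By (F1) and Section~\ref{sec:problem}, it suffices to decide $\max E\ge\theta$ with polynomially many arithmetic operations, where $1\le\theta\le4$ and $\rho\|T\|_F^2\le\theta$.

\emph{Starting data.} Let $r,\gamma,m_0,c$ be the constants of Section~\ref{sec:geom}. By Cauchy's estimates, there is a rational constant $0<\delta\le\min\{r/8,\gamma/4\}$ such that $|g^{(m)}(t^*)|\ge c$, with $m\le m_0$, implies $|g^{(m)}|\ge3c/4$ on $|t-t^*|\le2\delta$. Apply Lemma~\ref{lem:split} with $\varepsilon=\delta/(8d)$.

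Suppose that $T$ is admissible and that $x^*$ maximizes $E$. By \eqref{eq:grad} and $|x^*|\ge1$, the component of $x^*$ orthogonal to $\R^k$ has norm at most $\varepsilon$. If $v^*\ne0$, then $(d-1)T(\hat x^{d-2},v^*,\cdot)=\lambda\nu v^*$ with $\nu>1/2$. So the component of $v^*$ orthogonal to $\R^k$ has norm at most $2(d-1)\varepsilon$. Consequently, a fixed finite set of rational pairs in $\R^k\times\R^k$ contains a pair $(x_0,v)$ with
\[
|x_0-x^*|\le\delta,\qquad|v-v^*|\le\delta,\qquad|v|\le1.
\]

\emph{Trials.} Perform one trial for each pair in this set and each $2\le m\le m_0$. Let $x_s(t)$ be the $s$th Newton iterate for $\nabla_x\Phi(\cdot,t)=0$, starting at $x_0$. Put
\[
g_s(t)=\Phi(x_s(t),t),\qquad I=[\ip v{x_0}-\delta,\ \ip v{x_0}+\delta].
\]
The derivatives of $g_s$ through order $m$ can be evaluated exactly at a real point $t$ with $\mathrm{poly}(n,s)$ operations. To do so, run the Newton iteration at $t+X$ over the ring $\R[X]/(X^{m+1})$. Apply the procedure of Lemma~\ref{lem:roots} to $h=g_s'$, with order $m-1$. Record $E(x_s(t))$ for every listed point $t$ and for both endpoints of $I$. Abandon a trial if it divides by zero or exceeds its polynomial time bound. Every recorded number is at most $\max E$.

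\emph{Correctness.} Suppose that $T$ is admissible. Consider the trial with the pair found above and with $m$ as in Corollary~\ref{cor:order}. Then $t^*\in I\subset[t^*-2\delta,t^*+2\delta]$. With $\eta=2^{-2^s}$, Lemma~\ref{lem:newton} gives $|g_s-g|=O(\eta)$ on the complex disc $|t-t^*|\le r$. Once $s$ exceeds a constant, Cauchy's estimates show that $|g_s^{(m)}|\ge c/2$ on $I$, and that $g_s'$ and $g_s^{(m+1)}$ are bounded there by a constant. So Lemma~\ref{lem:roots} applies.

The maximum of $g_s$ on $I$ occurs at an endpoint or at a zero of $g_s'$. Hence some recorded value satisfies
\[
E(x_s(t))\ge g_s(t)\ge g_s(t^*)-O(\eta)\ge\lambda^2-C_1\eta
\]
for a rational constant $C_1$. Accept if some recorded value is at least $\theta-C_1\eta$. If $\max E\ge\theta$, then $T$ is admissible and we accept. If $\max E<\theta$, then (F2) gives $\max E<\theta-C_1\eta$ for a suitable polynomially bounded $s$, and we reject.
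\end{proof}

\section{From Straight-Line Programs to Thresholds Below the Critical Level}\label{sec:lower}

\subsection{Source problem}

Real root existence for univariate SLPs is known to be NP-hard \cite{PS}. We need the following stronger form.

\begin{lemma}\label{lem:slp}
For every language in $\NPP$, an input can be mapped in polynomial time to an SLP for a polynomial $f\in\mathbb Z[t]$ with the following property. For a YES input, $f$ has a zero in $[-1/2,1/2]$. For a NO input, $f$ has no zero in $[-1,1]$.
\end{lemma}
\begin{proof}
\emph{Step 1: one inequality in Boolean variables.} Guess as a bit string the whole computation, including its oracle queries and their answers. The Boolean consistency check is computed by an SLP in these bits. So is the value $V$ of each query, since the bits can select the operands and the operation of every instruction. An answer is checked by the inequality $2V-1>0$ or $1-2V>0$, as selected by its answer bit. Thus we obtain polynomial-size SLPs $V_1,\dots,V_m$ such that the input is accepted exactly when some bit string makes all of them positive.

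Use further bits to specify positive integers $P_j=\mu_j2^{e_j}$, where $\mu_j\ge1$ has $O(\log(2m))$ bits and $e_j\ge0$ has polynomially many bits. These too are computed by short SLPs in the bits. The inequality
\[
\sum_j(V_j/P_j-1)^2<1
\]
forces all $V_j>0$. Conversely, if all $V_j>0$, we can satisfy it by choosing each $P_j$ with $|V_j/P_j-1|\le1/(2m)$. Clear denominators to write the inequality as $F_0>0$, and put $F=2F_0-1$. Then $F$ is odd on its Boolean cube $\{0,1\}^N$, and it is positive somewhere on that cube exactly for YES inputs. Choose $K=2^{2^q}$, with $q$ polynomially bounded, that bounds $|F|$ and all $|\partial_iF|$ on $[0,1]^N$.

\emph{Step 2: extracting the bits from $t$.} Define
\[
y_1=(4t^3-3t)^2,\qquad y_{i+1}=(2y_i-1)^2.
\]
All $y_i$ lie in $[0,1]$ when $|t|\le1$, and $y_1$ takes every value in $[0,1]$ on $|t|\le1/2$. The numbers $c_i=2y_i-1$ obey $c_{i+1}=2c_i^2-1$. Solve this recurrence backwards from $c_{N+1}=0$, with any prescribed signs for $c_N,\dots,c_1$. Each $c_i$ with $i\le N$ is then the cosine of an odd multiple of $\pi/2^{N+2-i}$, so $|c_i|\ge2^{-N}$.

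Let $\xi_i$ be obtained from $y_i$ by repeatedly applying $S(y)=3y^2-2y^3$. This map preserves $[0,1]$ and satisfies $S(1-y)=1-S(y)$. On $[1/4,3/4]$ it multiplies the distance from $1/2$ by at least $11/8$. On $[0,1/4]$ it satisfies $3S(y)\le(3y)^2$. A polynomial number of iterations therefore ensures the following: for every $u\in\{0,1\}^N$, some $|t|\le1/2$ gives $|\xi_i-u_i|\le1/(18KN)$ for all $i$. Set
\[
f(t)=F(\xi)-8K\sum_i\xi_i(1-\xi_i).
\]

For $|t|\le1$, let $u$ be a Boolean point nearest to $\xi$. Then $|\xi_i-u_i|\le2\xi_i(1-\xi_i)$, so $f(t)\le F(u)$. Thus $f\le-1$ on $[-1,1]$ for a NO input. For a YES input, some $|t|\le1/2$ has $f(t)\ge1/2$. Another such $t$ has $y_1=\xi_1=1/2$, and hence $f(t)\le K-2K<0$. A zero lies between these two points.
\end{proof}

\subsection{Construction of the form}

Let $d\ge4$, and use the parameters of Section~\ref{sub:sharp}. We take $\tau$ and $z_0$ rational, which is possible for arbitrarily small $\tau$ by the rational parametrization of the circle. We take $\tau$ small enough that $a>0$, $z_0>1/2$ and $\Lambda>1$.

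With a polynomial increase in size, arrange the SLP in layers. Layer $0$ consists of $1$ and $t$. Every later layer except the last contains a copy of $1$, and the last consists of the output gate $o$. Each gate has the form $uv$ or $u\cdot1\pm v\cdot1$, with all factors taken from the preceding layer. Number the gates outside layer $0$ by $1,\dots,N$, and let $f_i(t)$ be the value of gate $i$.

Introduce a variable $w_i$ for each gate. In the expression defining gate $i$, replace the layer-$0$ values $1$ and $t$ by $z$ and $x/\tau$, and replace every other gate by its variable. This gives a quadratic form $q_i(z,x,w)$. For $z\ne0$ and $t=x/(\tau z)$, the equations $zw_i=\varepsilon q_i$ have the unique solution
\begin{equation}\label{eq:gates}
w_i/z=\varepsilon^{2^j-1}f_i(t)\qquad\text{for gate $i$ in layer $j$}.
\end{equation}
If $|t|\le1$, then $|f_i(t)|\le2^{2^j-1}$ by induction. So $|w_i/z|\le2\varepsilon$ whenever $\varepsilon\le1/2$.

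Take $\varepsilon=\varepsilon_0/N$, with $\varepsilon_0$ a sufficiently small positive rational constant. Define
\begin{equation}\label{eq:T}
T=z^{d-2}\big(az^2+b(x^2+y^2+|w|^2)\big)-bz^{d-4}\sum_{i=1}^N(zw_i-\varepsilon q_i)^2 .
\end{equation}
The terms $bz^{d-2}w_i^2$ cancel, so
\begin{equation}\label{eq:close}
T-T_0=bz^{d-4}\sum_i(2\varepsilon zw_iq_i-\varepsilon^2q_i^2),\qquad\|T-T_0\|_F=O(\varepsilon_0).
\end{equation}
The implied constant depends only on $d$ and $\tau$. This cancellation is what allows a program of any size to fit at a fixed level. On the unit sphere,
\begin{equation}\label{eq:sphere}
T=\varphi(z)-bz^{d-4}\sum_i(zw_i-\varepsilon q_i)^2.
\end{equation}

\subsection{Correctness of the reduction}

\begin{theorem}\label{thm:hard}
If $d\ge4$ and $\rho<\rho_d$, then $\TST_d(\rho)$ is $\NPP$-hard under polynomial-time many-one reductions, even when $\theta=\rho\|T\|_F^2$.
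\end{theorem}
\begin{proof}
Apply the construction to the program of Lemma~\ref{lem:slp}. Then substitute $w_o=0$, keeping the summand $i=o$ in \eqref{eq:T}. Put $\theta=\Lambda^2$. By \eqref{eq:ratio} and \eqref{eq:close}, choosing first $\tau$ and then $\varepsilon_0$ small gives $\theta>\rho\|T\|_F^2$.

Since $|T|$ is even, it suffices to consider unit vectors with $z\ge0$. There $T_0\ge0$, so \eqref{eq:close} gives $T>-\Lambda$. By \eqref{eq:sphere}, $T\le\Lambda$, with equality exactly when $z=z_0$ and all gate equations hold.

At a point of equality, $x^2\le1-z_0^2=\tau^2z_0^2$. So $|t|\le1$, and \eqref{eq:gates} with $w_o=0$ gives $f(t)=0$. Conversely, let $f(t)=0$ with $|t|\le1/2$. Put $z=z_0$ and $x=\tau z_0t$, and define $w$ by \eqref{eq:gates}. For small $\varepsilon_0$,
\[
x^2+|w|^2\le(\tau^2/4+4N\varepsilon^2)z_0^2\le1-z_0^2.
\]
So some $y$ completes these coordinates to a unit vector with $T=\Lambda$. Hence $\|T\|_\op^2\ge\theta$ exactly for YES inputs.

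It remains to make the level exactly $\rho$. The positive rational number $\theta/\rho-\|T\|_F^2$ is bounded by a constant. Write it as a sum of polynomially many squares of rationals $c_j\in[0,1]$, as follows. Use ones for the integer part. Write the fractional part as $pq/q^2$, expand $pq$ in binary, and note that every power of two is a square or twice a square. Now add $\sum_jc_jv_j^d$ to $T$, with new variables $v_j$. The squared Frobenius norm becomes $\theta/\rho$. The spectral norm does not decrease and is at most $\max\{\|T\|_\op,1\}$. As $\Lambda>1$, the answer is unchanged.
\end{proof}

\subsection{Programs without a free variable}

\begin{theorem}\label{thm:pos}
If $d\ge4$ and $\rho<\rho_d^+$, then $\TST_d(\rho)$ is $\Pos$-hard under polynomial-time many-one reductions, even when $\theta=\rho\|T\|_F^2$.
\end{theorem}
\begin{proof}
Replace the output $V$ of the given program by $2V-1$, so that it is nonzero. Form \eqref{eq:T} without the variable $x$, retain $w_o$, and add the term $\varepsilon z^{d-3}w_o^3$. Put $\theta=\Lambda^2$. By the last sentence of Section~\ref{sub:sharp}, we can arrange $\theta>\rho\|T\|_F^2$. As before, we work on the unit sphere with $z\ge0$, where $T>-\Lambda$.

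Let $W^*$ be the vector of right-hand sides in \eqref{eq:gates}. If the output is positive, take $z=z_0$ and $w=z_0W^*$, and complete to a unit vector using $y$. Then $T=\Lambda+\varepsilon z_0^d(W_o^*)^3>\Lambda$.

Now suppose that the output is negative, so $W_o^*<0$. For $z\le1/2$ we have $T\le\varphi(1/2)+\varepsilon<\Lambda$. For $z\ge1/2$, put $W=w/z$ and $Y=W-\varepsilon q(1,W)$, where $q=(q_i)_i$. Then $|W|<2$ and
\[
T=\varphi(z)+z^d\big(\varepsilon W_o^3-b|Y|^2\big).
\]
On the ball of radius $2$, the map $\varepsilon q(1,\cdot)$ has Lipschitz constant at most $8\sqrt N\varepsilon\le1/2$. It fixes $W^*$, so $|W-W^*|\le2|Y|$.

If $W_o\le0$, then $\varepsilon W_o^3-b|Y|^2<0$, because $Y=0$ forces $W_o=W_o^*<0$. If $W_o>0$, then $W_o<2|Y|$, and $\varepsilon W_o^3\le8\varepsilon|Y|^2<b|Y|^2$. Hence $\|T\|_\op<\Lambda$. Finally, pad the tensor as in Theorem~\ref{thm:hard}.
\end{proof}

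\section{Main Result and Complexity Consequences}\label{sec:main}

\begin{theorem}[Sharp transition]\label{thm:main}
Fix $d\ge4$ and a rational $\rho\in(0,1)$.
\begin{enumerate}
\item If $\rho>\frac{d-1}{2d-1}$, then $\TST_d(\rho)\in\PP$. If also $\rho<\frac{2d-2}{3d-2}$, then $\TST_d(\rho)$ is polynomial-time Turing equivalent to $\Pos$.
\item If $\rho<\frac{d-1}{2d-1}$, then $\TST_d(\rho)$ is $\NPP$-hard.
\end{enumerate}
The same statements hold for the problem of deciding $\|T\|_\op^2\ge\rho\|T\|_F^2$.
\end{theorem}
\begin{proof}
Combine Theorems~\ref{thm:upper}, \ref{thm:hard} and~\ref{thm:pos}.
\end{proof}

Thus the algorithm extends to no level below $\rho_d$ unless $\PP=\NPP$. That equality would mean that guessing bits never helps a polynomial-time machine with exact arithmetic. This assumption is weaker than $\mathbf{NP}\not\subseteq\PP$, so the separation would not automatically disappear if $\Pos$ were NP-hard, a possibility studied in \cite{BJ}. Likewise, $\TST_d(\rho)$ is not $\exists\R$-hard for any $\rho>\rho_d$ unless $\exists\R\subseteq\PP$.

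\section{Variants and Extensions}\label{sec:variants}

\subsection{High-precision approximation}

The transition disappears if we ask for only polynomially many digits.

\begin{theorem}\label{thm:approx}
Fix $d\ge3$ and a rational $\rho>0$. Given a rational tensor with $\|T\|_\op^2\ge\rho\|T\|_F^2>0$ and an integer $p$, one can compute $\|T\|_\op$ with relative error $2^{-p}$ in deterministic bit time polynomial in $p$ and the input length.
\end{theorem}
\begin{proof}
Scale so that $1\le\rho\|T\|_F^2\le4$. Then $1\le\|T\|_\op\le2/\sqrt\rho$. We treat both signs of $T$ and keep the larger result.

Apply Lemma~\ref{lem:split} with $\varepsilon=2^{-d-1}/d$, and write $x=u+w$ with $u\in\R^k$ and $w\perp\R^k$. For $|u|\ge1/2$, equation \eqref{eq:hess} gives
\[
\nabla_w^2E\preceq2d\big((d-1)\varepsilon|x|^{d-2}-|x|^{2d-2}\big)I\preceq-d\,4^{1-d}I .
\]
So $g(u)=\max_wE(u+w)$ is attained at a unique point, which has $|w|\le2^{d-1}\varepsilon<1$ by \eqref{eq:grad}. If $\lambda\ge1$, the maximizers of $E$ have $3/4\le|u|\le C$ for a constant $C$. Cover this shell by boundedly many rational cubes of small constant side $\delta$, all lying in $1/2<|u|<C+1$. The maximum of $g$ over these cubes is at most $\max E$, with equality if $\lambda\ge1$.

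By Lemma~\ref{lem:newton}, $g$ extends holomorphically, with a constant bound, to a complex ball of constant radius $r$ about the centre of each cube. Take $\delta$ so small that $\sqrt k\,\delta/r\le2^{-k-1}$. The Taylor polynomial of degree $N$ then approximates $g$ on the cube with error $O(2^{-(k+1)N})$.

Interpolate $g$ on the equally spaced grid with $N+1$ points on each axis of the cube. In one variable the $i$th Lagrange polynomial is bounded by $\binom Ni$, so the interpolation operator has norm at most $2^{kN}$. It reproduces the Taylor polynomial. Hence the interpolant has error $O(2^{-N})$, even if the grid values are known only to accuracy $2^{-(k+1)N}$. Each such value is a concave maximization over the unit ball, and is computable in polynomial time by the ellipsoid method \cite{GLS}.

Take $N=p+O(1)$. The interpolant is a rational polynomial of degree at most $kN$ in $k$ variables. Real feasibility in a fixed number of variables is decidable in time polynomial in the degree and the coefficient length \cite{Ren92}. Bisection therefore finds the maximum of the interpolant on each cube to accuracy $2^{-N}$. This determines $\|T\|_\op^2$ within $O(2^{-N})$, and we take a square root.
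\end{proof}

For small $\varepsilon_0$, the tensors in Theorem~\ref{thm:hard} satisfy $\|T\|_\op\ge\Lambda/2$, so Theorem~\ref{thm:approx} applies to them at level $\rho/4$. They form an NP-hard family of threshold instances whose norms can be computed to polynomially many digits in polynomial time.

\subsection{Non-symmetric tensors}

By Banach's theorem \cite{Ban}, $\|T\|_\op$ equals the multilinear spectral norm when $T$ is symmetric. So the lower bounds also hold for general tensors. Theorem~\ref{thm:geom} does not carry over: $I_2\otimes e\otimes\dots\otimes e$, with $e$ a unit vector, has a circle of best rank-one approximations at level $1/2>\rho_d$.

\section{Conclusion and Future Directions}

For symmetric tensors of each order $d\ge4$, the exact threshold problem changes complexity at the level where curves of maximizers first appear, and that level is $(d-1)/(2d-1)$.

\subsection{Limitations}

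We do not classify the single level $\rho=\rho_d$, and we prove no lower bound for $\rho\ge\rho_d^+$. For $d=3$, the geometric inequality and both algorithms hold, but the reductions do not apply because \eqref{eq:T} needs degree four. The constants in Theorem~\ref{thm:upper} come from a compactness argument and are not explicit.

\subsection{Future directions}

Below $\rho_d$ the problem lies in $\exists\R$, and we do not know whether it is complete for that class. The corresponding question for real roots of univariate SLPs is listed as open in \cite{SCM}. It would also be interesting to know whether the transition for general tensors occurs at $1/2$.

\end{document}
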